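# Distributed Renaming without Shared Randomness Needs Superlinear Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ nodes that do not know each other's identities, of which up to $f$ are Byzantine. Bai, Fu, Wang and Zheng solved strong order-preserving renaming in this setting with $\tilde O(n)$ bits using shared randomness, and with $\tilde O(nf)$ bits using private randomness.

We prove that near-linear cost is impossible without shared randomness. For $f$ at least a large multiple of $\log^2 n$, every private-coin algorithm for this problem, or for Byzantine agreement, sends $\Omega(n(f/\log^2 n)^{1/4})$ bits in expectation. This is $\tilde\Omega(n^{5/4})$ for linearly many faults. The bound allows constant error, polynomially many rounds, private channels and ideal signatures, and the adversary is static.

We also give an algorithm with ideal signatures that sends $\tilde O(nf^{1/3})$ bits when $n^\epsilon\le f\le n/\log^{18}n$. It takes polylogarithmically many rounds with long messages, or $\tilde O(n)$ rounds with $O(\log n)$-bit messages. In this range its cost is optimal, up to polylogarithmic factors, among algorithms in which most nodes initiate contact with only polylogarithmically many others.

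## 1 Introduction

In *renaming*, $n$ nodes with distinct identities from $[N]$ must choose distinct names from a smaller set. Renaming is *strong* if this set is $[n]$, and *order preserving* if the names of correct nodes are ordered as their identities are. In *Byzantine agreement*, the correct nodes must decide the same bit, which must be the input of one of them.

We use the synchronous complete network of Bai, Fu, Wang and Zheng [1], with $2n\le N\le n^{O(1)}$. A node knows $n$, $N$, the fault bound $f$ and its own identity. It learns who is behind a port only by receiving a message there (the $KT_0$ model). Before the execution, an adversary chooses the identities, the wiring of the ports and at most $f$ faulty nodes.

Signatures are ideal: they are unforgeable, can be forwarded, and supply no randomness. The text of a message determines its set of signers, which is no larger than its length. The adversary can sign for faulty nodes. The *cost* of an execution is the number of bits sent by correct nodes. Messages may have any length unless we say otherwise.

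With shared coins, cost $\tilde O(n)$ is achievable [1]. With private coins, the bound of [1] is quadratic when $f=\Theta(n)$ and the faulty nodes flood the network. The best lower bound for bounded-error algorithms was $\Omega(n)$ [2]. This leaves a basic question: *can near-linear cost be achieved without shared randomness?*

### 1.1 Results and Contribution

A node *opens* a port if it sends on that port before receiving anything there. An algorithm has *fan-out* $D\ge1$ if, against every adversary, the expected number of correct nodes that open more than $D$ ports is at most $n/100$.

**Contribution I: Shared randomness is necessary.**

**Theorem 1.1.** *Consider a private-coin algorithm for strong order-preserving renaming or for Byzantine agreement. Suppose that it runs in $n^{O(1)}$ rounds, tolerates $f$ faults with error probability at most $1/10$, and has expected cost at most $M$ against every adversary. There is a constant $C_0$ such that:*

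*(a) if $f\ge C_0\log^2 n$, then $M=\Omega\big(n(f/\log^2 n)^{1/4}\big)$;*

*(b) if the fan-out is $D$ and $f\ge C_0D\log^2 n$, then $M=\Omega\big(n(f/(D\log^2 n))^{1/3}\big)$.*

*This holds even if the adversary is not rushing and sees neither the states of correct nodes nor the messages between them.*

Together with [1], this separates shared from private randomness by a polynomial factor. It also separates $KT_0$ from the model with known identities, where agreement costs $\tilde O(n)$ with private coins [4].

**Contribution II: A subquadratic algorithm.**

**Theorem 1.2.** *Fix $\epsilon>0$ and let $n^\epsilon\le f\le n/\log^{18}n$. There is a private-coin algorithm with fan-out $O(\log n)$ that, with high probability, solves strong order-preserving renaming and Byzantine agreement at cost $\tilde O(nf^{1/3})$. It tolerates a static, rushing, full-information adversary. It takes $\mathrm{polylog}(n)$ rounds, or $\tilde O(n)$ rounds if messages are limited to $O(\log n)$ bits. The cost bound also holds in expectation.*

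Here "with high probability" (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$. The algorithm uses a fixed table, known to the adversary, whose existence we prove by the probabilistic method.

**Corollary 1.3.** *For $f$ in this range and polylogarithmic fan-out, the optimal expected cost of both problems, with polynomially many rounds and error $1/10$, is $\tilde\Theta(nf^{1/3})$.*

For unrestricted fan-out we do not close the gap between the exponents $1/4$ and $1/3$. Unlike the algorithms of [1], ours does not tolerate a constant fraction of faults, and it needs long messages to be fast.

### 1.2 Related Work

**Renaming and agreement among strangers.** Augustine, King, Molla, Pandurangan and Saia [3] initiated the study of subquadratic Byzantine agreement in $KT_0$. Their cost, like that of [1], grows with the number of messages that faulty nodes send. They also proved superlinear lower bounds, but only for algorithms that never err.

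| Source | Algorithms covered | Worst-case cost |
|---|---|---|
| [1] | shared coins, $f<(1/3-\delta)n$ | $\tilde O(n)$ |
| [1] | private coins, $f<(1/3-\delta)n$ | $\tilde O(n+nf)$ |
| This work | private coins, $n^\epsilon\le f\le n/\log^{18}n$ | $\tilde O(nf^{1/3})$ |
| [2] | bounded error, shared coins | $\Omega(n)$ |
| This work | bounded error, private coins | $\tilde\Omega(nf^{1/4})$ |
| This work | the same, polylogarithmic fan-out | $\tilde\Omega(nf^{1/3})$ |

**Other lower bounds.** The quadratic bounds for agreement require deterministic algorithms [5] or a strongly adaptive adversary [6]. Holtby, Kapron and King [7] bound the load of the busiest node when nodes choose in advance whom to listen to. Boyle, Cohen and Goel [8] rule out a balanced one-round step from almost-everywhere to full agreement. We know of no earlier polynomially superlinear bound on total cost with bounded error, static faults and a correct majority.

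**Techniques.** Faulty nodes that pretend to be isolated come from [5]. Corrupting the senders of a previously simulated execution is used in [8]. The cut-and-paste property of Hellinger distance is from Bar-Yossef, Jayram, Kumar and Sivakumar [9], and Lemma 3.1 is a Poisson form of the distributional stability used by Drucker [10]. Our algorithm uses the tribes function of Ben-Or and Linial [11], the election of King, Saia, Sanwalani and Vee [12], and verification by sampling as in [1, 3].

## 2 Technical Overview

**The lower bound.** Suppose that a typical node sends and receives at most $t$ bits. Call what it receives a *bundle*. The adversary simulates many executions in advance, records one bundle from each, and corrupts all their senders and signers. It then replays a sparse random sample of this *pool* to every node. A node that sends only $t$ bits cannot single out the real bundle among many more than $t$ fake ones.

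The node could still open a port and ask a stranger for help. So the pool also contains fake requests, among which the real request is hidden. The distribution of real bundles and requests depends on the pool, so we choose the pool's distribution by a fixed-point argument.

The main difficulty is that the rest of the network may learn the whole pool and cooperate with the node. We model this as a two-party protocol and show that a short transcript cannot reveal which bundle is new. Shared coins would defeat the attack, since the adversary must record its bundles before seeing them.

**The algorithm.** Let $B\approx f^{1/3}$. A lottery with certificates of size $\tilde O(B)$ leaves $\tilde O(B^2)$ *hubs*, at least one of them correct. The nodes are divided into $B$ blocks, each served by $\tilde O(B)$ hubs. A correct hub lets its block elect a correct leader.

The hubs of a block then challenge each other to prove which leader was elected. Only the true leader can be defended against a correct hub's challenge. Almost every node is left with $\tilde O(B)$ leaders, including a common correct one. Through these leaders the network elects a single committee, which assigns the names.

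## 3 Preliminary

Write $h^2(P,Q)=1-\sum_\omega\sqrt{P(\omega)Q(\omega)}$. The function $h$ is a metric and does not increase under processing. We use the following standard facts (see [9]).

- $h^2\le \mathrm{TV}\le\sqrt2\,h$ and $h^2\le \mathrm{KL}$.
- $P(E)\le 2Q(E)+4h^2(P,Q)$ for every event $E$.
- If $Z$ is a fair bit, the laws of $Y$ given $Z=0$ and given $Z=1$ satisfy $h^2\le I(Y;Z)$.
- If the $Z_i$ are independent, then $\sum_i I(Y;Z_i)\le H(Y)$.

For a measure $\mu$ on a finite set, $\mathrm{Poi}(\mu)$ is the random multiset with independent Poisson multiplicities of means $\mu(x)$. We regard copies as distinguishable. A *$\lambda$-thinning* keeps each copy independently with probability $\lambda$. The kept and discarded parts are independent Poisson multisets. Mecke's formula states that, for $\Pi\sim\mathrm{Poi}(\mu)$,
$$\mathbb E\sum_{x\in\Pi}g(x,\Pi-x)=\sum_x\mu(x)\,\mathbb E\,g(x,\Pi).$$

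**Lemma 3.1.** *Let $Y=Y(\Pi)$ be a randomized function of $\Pi\sim\mathrm{Poi}(\mu)$.*

*(a) If $1/\lambda$ is an integer and $\Pi'$ is a fresh $\lambda$-thinning of $\Pi$, then $I(Y;\Pi')\le\lambda H(Y)$.*

*(b) $\sum_x\mu(x)\,h^2\big(Y(\Pi+x),Y(\Pi)\big)\le H(Y)$.*

*Proof.* For (a), split $\Pi$ at random into $1/\lambda$ parts. The parts are independent, and each has the same joint law with $Y$ as $\Pi'$ has.

For (b), let $Z$ be the multiplicity of $x$, and let $\theta=\mu(x)>0$. By Mecke's formula,
$$r(y):=\frac{\mathbb E[Z\mid Y=y]}{\theta}=\frac{\Pr[Y(\Pi+x)=y]}{\Pr[Y(\Pi)=y]}.$$
A law with mean $r\theta$ has divergence at least $\theta(r\ln r-r+1)\ge\theta(\sqrt r-1)^2$ from the Poisson law with mean $\theta$. Averaging over $y$ gives $I(Y;Z)\ge\theta h^2(Y(\Pi+x),Y(\Pi))$. Now sum over $x$. ∎

The next lemma concerns the following experiment. Let $\Omega\sim\mathrm{Poi}(\mu)$ be a multiset of bundles. Let $C$ be a $\lambda$-thinning of $\Omega$, with $\lambda\le1/2$, and let $V$ be a $\frac12$-thinning of $C$.

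Alice holds $V$ and Bob holds $\Omega$. They have private coins and an independent public random value $\omega$, and they exchange a transcript $\tau$. Bob also emits a bundle $X$, possibly round by round and depending on Alice's messages. In *run 0*, Alice does not see $X$. In *run 1*, she treats it as one more element of $V$. Let $P_i$ be the law of $(\omega,C,\tau,X)$ in run $i$.

**Lemma 3.2.** *Let $\nu$ be a distribution with $\mu\ge m\nu$. Let $Q$ be the product of $\nu$ with the law of $(\omega,C,\tau)$ in run 0. Then*
$$h^2(P_1,Q)=O\Big(h^2(P_0,Q)+\frac{H(\tau)}{\lambda m}\Big),$$
*where the entropy is taken in run 0.*

*Proof.* Given $(\omega,C)$, the two players' inputs are independent. Fix these values and define:

- $\mathcal A(\tau)$, the probability that Alice sends her part of $\tau$ when given Bob's part;
- $\mathcal B(\tau,x)$, the probability that Bob sends his part and emits $x$ when given Alice's part;
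- $\mathcal B(\tau)=\sum_x\mathcal B(\tau,x)$;
- $\mathcal A_x(\tau)$ and $\mathcal B_x(\tau)$, the values of $\mathcal A(\tau)$ and $\mathcal B(\tau)$ when $x$ is added to that player's input.

Omitting the common factor $\Pr[\omega,C]$, we have $P_0=\mathcal A(\tau)\mathcal B(\tau,x)$ and $P_1=\mathcal A_x(\tau)\mathcal B(\tau,x)$. Define four probability measures:
$$Q_{00}=\nu\mathcal A\mathcal B=Q,\quad Q_{10}=\nu\mathcal A_x\mathcal B,\quad Q_{01}=\nu\mathcal A\mathcal B_x,\quad Q_{11}=\nu\mathcal A_x\mathcal B_x.$$
Pointwise, $P_1Q_{00}=P_0Q_{10}$ and $Q_{10}Q_{01}=Q_{11}Q_{00}$. Hence $h(P_1,Q)=h(P_0,Q_{10})$ and $h(Q_{10},Q_{01})=h(Q_{11},Q)$. The triangle inequality gives
$$h(P_1,Q)\le h(P_0,Q)+2h(Q,Q_{01})+h(Q_{01},Q_{11}).$$

Apply Lemma 3.1(b) to $\Omega\setminus C$, given $(\omega,C)$. This yields $h^2(Q,Q_{01})\le H(\tau)/((1-\lambda)m)$.

Given $(\omega,C)$, the indicators of $y\in V$, for $y\in C$, are independent fair bits. So the squared distances between the laws of $\tau$ given $y\in V$ and given $y\notin V$ have expected sum at most $H(\tau)$. By Mecke's formula, this expected sum is at least $\lambda m\,h^2(Q_{01},Q_{11})$. ∎

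## 4 The Adversary

Fix an algorithm as in Theorem 1.1 and a sufficiently small constant $\eta>0$. Constants hidden by $O(\cdot)$ do not depend on $\eta$.

Put $t=\lceil M/(\eta n)\rceil$; we may assume $M>0$. If $D>t$, or if no fan-out is assumed, set $D=t$. In that case a node that sends at most $t$ bits opens at most $D$ ports.

Choose $\ell=\Theta(\log n)$, with $\ell\ge\log n$, so that the following holds. Any random list of messages, tagged with rounds and endpoints, whose expected total length is $k$ has entropy at most $\ell(k+1)$. We will derive a contradiction from
$$\ell^2t^3D\le\eta^5f.\tag{1}$$
Set
$$s=\lfloor\eta f\rfloor,\quad \zeta=\frac{\eta s}{n},\quad \frac1\lambda=\Big\lceil\frac{\ell tD}{\eta}\Big\rceil,\quad m_1=\frac{\ell t}{\eta\lambda},\quad m_2=Dm_1 .$$

### 4.1 Bundles and the base execution

A *bundle* $x$ is a set of triples (sender identity, round, message) with at most one message per sender and round. It also has a two-bit label, which nodes ignore. Its size $|x|$ is the total length of its messages. Its *support* is the set of its senders and signers, and has at most $2|x|$ elements.

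Let $\mathcal M$ be the set of measures $\mu$ on bundles of size at most $t$ that have total mass $m_1+m_2$ and satisfy $\sum_x\mu(x)|x|\le 2m_1t$.

The last $4s$ nodes are faulty *spares*. The others are *regular*, numbered $1,\dots,n-4s$. The last regular node $w$ is the *sink*, which is faulty and silent. Let $J$ be the set of nodes numbered between $n/3$ and $2n/3$. A regular node $v$ *with bit $a$* has identity $v+an$ and, in the case of agreement, input $a$.

For $\mu\in\mathcal M$, the *base execution* is generated as follows.

1. Draw a fair bit $b$ and a pool $\Omega\sim\mathrm{Poi}(\mu)$.
2. Independently for each regular $v$, draw a $\lambda$-thinning $C_v$ of $\Omega$ and a $\frac12$-thinning $V_v$ of $C_v$. Also draw a uniform wiring of its ports, its coins, a fair bit $a_v$ and a uniform index $i_v\in[D]$. Let $\Theta_v$ consist of $v$ and these data.
3. Each node of $J$ independently becomes a *full ghost* with probability $\zeta$, or a *lossy ghost* with probability $\zeta$. A ghost $v$ is faulty and has bit $a_v$. All other regular nodes except $w$ are *plain* and have bit $b$.
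4. If $\Omega$ has support larger than $s$, or there are more than $s$ ghosts, the execution is *void* and by convention has no messages.
5. Give the identities in the support of $\Omega$ to distinct spares. A regular node whose identity lies in this support *clashes*, and is made faulty and silent. Clashing nodes, the sink and the remaining spares receive unused identities. Plain nodes that do not clash are correct.
6. The spares replay $V_v$ to each regular $v$. If $V_v$ prescribes several messages for one sender and round, the lexicographically first is sent.
7. A ghost runs the algorithm on the replayed messages and ignores all others. It stops just before it would exceed $t$ bits sent or $D$ ports opened.

The messages of a ghost $z$ to one regular node form a *script*. Number its scripts in port order. Let $\sigma_z$ be script number $i_z$, or the empty bundle if there is none. A full ghost sends all its scripts. A lossy ghost withholds $\sigma_z$.

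Every signature used by a faulty node belongs to a faulty node. There are at most $6s+1\le\min\{f-1,n/20\}$ faults, so every non-void execution is legal. By (1), the expected support of $\Omega$ is at most $4m_1t\le\eta s$. The expected number of ghosts is at most $2\eta s$. Hence the execution is void with probability $O(\eta)$.

### 4.2 Nodes as machines

Because the wiring is uniform, it does not matter which spare carries which identity. We can therefore regard a regular node as a machine that receives a multiset $V$ of bundles and attaches each new sender to a fresh spare port. It ignores senders beyond the first $4s$. We extend the algorithm arbitrarily to impossible views. In particular, $\sigma_z$ is a function of $\Theta_z$ even if $z$ clashes or the execution is void.

The *transcript* of a node lists the messages that it exchanges with regular nodes. It ends with the identities attached to spare ports on which the node ever sent. A transcript *addresses* a sender if it contains a message to that regular node or lists its identity at the end.

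**Lemma 4.1.** *In a non-void execution, let $x$ be a bundle of size at most $t$. Suppose that its senders are regular nodes that do not clash and send nothing else to $u$. Compare delivering $x$ to $u$* directly, *on its senders' own ports, with adding $x$ to $V_u$. Leave $x$ out of the transcript in both cases. For any transcript that addresses no sender of $x$, the probability that $u$ produces its part is at least as large under direct delivery.*

*Proof.* Fix $V_u$ and $x$, which have no sender in common. For each sender $y$ of $x$, exchange the port of node $y$ with the spare port attached to its identity. Renumber the other spares as needed. This is a bijection on wirings. If $u$ sends on neither port of any exchanged pair, its view and its transcript are unchanged. ∎

### 4.3 Choosing the pool

For a regular node $y$, list the messages sent to $y$ by regular nodes, in order of round and sender. Let $X_y$ be the longest prefix of size at most $t$. Its label records $b$ and whether anything was cut off.

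Let $\nu_1$ be the law of $X_w$ in the base execution. Let $\nu_2$ be the law of $\sigma_z$ for uniform $z\in J$.

**Lemma 4.2.** *Some $\mu\in\mathcal M$ satisfies $\mu=m_1\nu_1+m_2\nu_2$.*

*Proof.* The mean sizes under $\nu_1$ and $\nu_2$ are at most $t$ and $t/D$. So $\mu\mapsto m_1\nu_1+m_2\nu_2$ maps the compact convex set $\mathcal M$ into itself. The map is continuous, because $\mathrm{Poi}(\mu)$ is continuous in total variation and the rest of the construction does not depend on $\mu$. Apply Brouwer's theorem. ∎

We fix this $\mu$ from now on.

## 5 Analysis for the Lower Bound

### 5.1 A ghost is one of many

We first show that a short description of the execution says little about a random ghost.

**Lemma 5.1.** *Let $W$ be either empty or $(u,C_u)$ for a uniform regular node $u$. Let $Y$ be a function of $W$ and the base execution, with $H(Y)=O(\ell t)$. Choose $z\in J$ uniformly, and let $\xi$ be a function of $\Theta_z$. If $W$ is not empty, assume $H(\xi)=O(\ell t)$.*

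*Condition on $z$ having a specified ghost role. Then the law of $(\xi,W,Y)$ is within $h^2=O(\eta/D)$ of the product of the unconditioned laws of $\xi$ and $(W,Y)$.*

*Proof.* The event $z=u$ has probability $O(1/n)=O(\eta/D)$, and we discard it.

Given $(\Omega,W)$, the pairs $(\text{role of }z,\Theta_z)$, for $z\ne u$, are independent. So their conditional mutual informations with $Y$ sum to at most $H(Y)$. The specified role has probability $\zeta$. Therefore conditioning on this role and on $\Theta_z$ changes the law of $Y$ given $(\Omega,W)$ by average divergence at most
$$\frac{H(Y)}{\zeta|J|}=O(\eta/D),$$
where we used (1). At this price we may drop the conditioning and replace $\Theta_z$ by a fresh copy $\Theta'$, drawn given $\Omega$. Let $C'$ be its thinning, and let $\xi'$ be the resulting copy of $\xi$.

The copy depends on $\Omega$ only through $C'$. If $W$ is empty, Lemma 3.1(a) gives $I(\xi';Y)\le\lambda H(Y)$.

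Otherwise, given $W$, the set $C'\cap C_u$ is independent of $(C'\setminus C_u,Y)$. Also $C'\setminus C_u$ is a $\lambda$-thinning of the Poisson multiset $\Omega\setminus C_u$. Hence $I(\xi';Y\mid W)\le\lambda H(Y)$.

Finally, $C_u\setminus C'$ is independent of $\Theta'$ and $C'\cap C_u$, and $C'\cap C_u$ is a $\lambda$-thinning of $C'$. Hence $I(\xi';W)\le\lambda H(\xi')$.

Both bounds are $O(\lambda\ell t)=O(\eta/D)$. ∎

### 5.2 Ghosts receive no answers

**Lemma 5.2.** *Choose $z\in J$ uniformly and condition on its being a full ghost. With probability $1-O(\eta)$, the ghost sends nothing to $w$, and no correct receiver of its scripts ever sends to $z$ or to $w$.*

*Proof.* The ghost sends to $w$ with probability $O(D/n)=O(\eta)$. For the second assertion it suffices to prove a bound of $O(\eta/D)$ for the receiver of $\sigma_z$, since $i_z$ is uniform in $[D]$.

We apply Lemma 3.2 as follows.

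- Alice is a uniform regular node $u$, and $\omega=u$.
- Bob runs the rest of the base execution, conditioned on a uniform $z\in J$ being *lossy*.
- Bob emits $X=\sigma_z$.
- If the execution is void or $u$ is not correct, Bob says so and the transcript ends. Otherwise he announces $b$, and $\tau$ continues as the transcript of $u$.

Run 0 is exactly this conditioned base execution. In it, and in the unconditioned one, correct nodes send at most $M$ bits in expectation and ghosts send at most $st$ bits. Averaging over $u$ gives $\mathbb E|\tau|=O(t)$, and so $H(\tau)=O(\ell t)$.

Lemma 5.1, with $Y=\tau$ and $\xi=\sigma_z$, and the triangle inequality give $h^2(P_0,Q)=O(\eta/D)$ for $\nu=\nu_2$. Since $\mu\ge m_2\nu_2$ and $\ell t/(\lambda m_2)=\eta/D$, Lemma 3.2 gives
$$h^2(P_1,Q)=O(\eta/D).$$

Let $E$ be the event that $\tau$ addresses the sender of $X$ or contains a message to $w$. Under $Q$, the bundle $X$ is independent of $\tau$, and each node is its sender with probability at most $1/|J|$. So the first possibility has probability $O(t/n)$.

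In run 0, the ports from $u$ to $w$ and to the at least $3s$ spares that are silent toward $u$ are exchangeable. So the second possibility has probability $O(t/s)$. By (1), both are $O(\eta/D)$. Thus $P_1(E)=O(\eta/D)$.

It remains to return to a full ghost $z$. We may assume that the execution is not void and that $z$ does not clash, since otherwise $z$ is silent. Fix its scripts and the receivers of all scripts except $\sigma_z$. The receiver of $\sigma_z$ is then uniform among at least half of the regular nodes.

Given that this receiver is $u$, the execution is the lossy one with $\sigma_z$ delivered directly to $u$. By Lemma 4.1, the probability that the receiver is correct and sends to $z$ or $w$ is at most $2P_1(E)$. ∎

### 5.3 Listening does not help

Choose $v\in J$ uniformly and condition on its being a full ghost. The *listening run* is the same execution, except that $v$ also receives $X_v$ directly. It still stops at $t$ bits or $D$ opened ports.

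Define the *guess* of $v$ as follows.

- If $v$ was stopped, its guess is $\bot$.
- Otherwise, for agreement, the guess is its decision.
- Otherwise, for renaming, the guess is $a_v$ if its new name lies in $[n/4,3n/4]$, and $1-a_v$ if not.

**Lemma 5.3.** *In the listening run, the pair $(a_v,\text{guess})$ and the label of $X_v$ are within total variation distance $O(\sqrt\eta)$ of a product distribution in which $a_v$ and $b$ are fair bits.*

*Proof.* We apply Lemma 3.2 again. Alice is the ghost $v$, and $\omega=(v,a_v)$. The transcript $\tau$ contains her messages to regular nodes, her final list of identities and her guess, so $H(\tau)=O(\ell t)$. Bob runs all other nodes, sends nothing in $\tau$, and emits $X=X_v$. Run 0 is the base execution conditioned on $v$ being full.

*Run 0.* Fix $\Theta_v$, the pool and the roles. Exchange the ports leading to $v$ and to $w$ at every regular node other than $v$ and the correct receivers of its scripts. This preserves the probability measure.

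No view changes. Indeed, $v$ and $w$ ignore regular nodes, and each node at which we exchanged ports either hears from neither of them or ignores both. Outside the exceptional event of Lemma 5.2, the new $X_v$ equals the old $X_w$. Hence
$$\mathrm{TV}\big((\Theta_v,X_v),(\Theta_v,X_w)\big)=O(\eta).$$

Apply Lemma 5.1 with $W$ empty, $Y=X_w$ and $\xi=\Theta_v$. Since $(\omega,C_v,\tau)$ is a function of $\Theta_v$ in run 0, we obtain $h^2(P_0,Q)=O(\eta)$ for $\nu=\nu_1$.

*Run 1.* We have $\mu\ge m_1\nu_1$ and $\ell t/(\lambda m_1)=\eta$. Lemma 3.2 therefore gives $\mathrm{TV}(P_1,Q)=O(\sqrt\eta)$.

*Direct delivery.* Let $p$ be the probability under $\nu_1$ that a given identity is a sender. A sender of $X_w$ lies outside the support of $\Omega$. Since $\mu\ge m_1\nu_1$, it follows that $p\le e^{-m_1p}$, and so $p\le(\ln m_1)/m_1$.

The transcript addresses at most $2t$ identities. Under $Q$ it therefore addresses a sender of $X$ with probability at most $2t(\ln m_1)/m_1=O(\eta)$. Under $P_1$ this probability is $O(\sqrt\eta)$. By Lemma 4.1, the listening run is within distance $O(\sqrt\eta)$ of $P_1$, and hence of $Q$. ∎

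### 5.4 Proof of main theorem

*Proof of Theorem 1.1.* Let $E$ be the event, in the listening run, that nothing is cut off from $X_v$ and that the guess equals $a_v$.

With probability $1-O(\eta)$ the execution is not void and $v$ does not clash. In that case the listening run agrees, until a limit is reached, with a legal execution in which $v$ is correct and has bit $a_v$.

*Case $a_v=b$.* Up to probability $O(\eta)$, this legal execution is the base execution conditioned on $v$ being plain. By Markov's inequality, $v$ sends more than $t$ bits, or receives more than $t$ bits from regular nodes, with probability $O(\eta)$. By the fan-out assumption, it exceeds only the port limit with probability at most $1/20$.

If the algorithm succeeds, the guess is $b$. For agreement this is validity. For renaming, the name of $v$ is within $n/20$ of its number, so it lies in $[n/4,3n/4]$. Thus
$$\Pr[E\mid a_v=b]\ge 0.85-O(\eta).$$

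*Case $a_v\ne b$.* For renaming, $v$ has the smallest or the largest correct identity. On success its name lies outside $[n/4,3n/4]$, so its guess is $b$.

For agreement, first regard $v$ as a faulty node that follows the algorithm. The other correct nodes then decide $b$ with probability at least $0.9$. Now regard $v$ as correct. It agrees with them with probability at least $0.9$. For both problems,
$$\Pr[E\mid a_v\ne b]\le0.2+O(\eta).$$

*The contradiction.* In the product distribution of Lemma 5.3, let $p_b$ be the probability that nothing is cut off, given $b$. Let $q_a$ be the probability that the guess is $a$, given $a_v=a$. Since $p+q-1\le pq\le(p+q)/2$ on $[0,1]^2$,
$$\frac{p_0q_1+p_1q_0}{2}\ \ge\ 2\cdot\frac{p_0q_0+p_1q_1}{2}-1 .$$
The two cases give $0.2\ge0.7-O(\sqrt\eta)$, which is false for small $\eta$.

So (1) fails, and $t^3D=\Omega(f/\log^2n)$. Substituting $t=\lceil M/(\eta n)\rceil$ proves (b). Taking $D=t$ proves (a). ∎

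## 6 Renaming Algorithm without Shared Random Bits

We use one election result as a black box. It is the almost-everywhere universe reduction of [12], with the corrections in [13].

**Theorem 6.1 ([12, 13]).** *Let $m$ parties with known identities be connected by authenticated links. Let at most $m/10$ be controlled by a static, rushing, full-information adversary. There is a protocol with $\mathrm{polylog}(m)$ rounds and $\mathrm{polylog}(m)$ bits sent per correct party with the following guarantee. W.h.p., all but $o(m)$ correct parties output the same list of $\mathrm{polylog}(m)$ parties, more than two thirds of which are correct.*

Let $\kappa=\mathrm{polylog}(n)$ bound the length of this list for all $m\le n$.

### 6.1 The public table

Let $\Lambda$ be a sufficiently large constant multiple of $\log N$, rounded to an integer. Set
$$\alpha=\Lambda^{-4},\quad d=\Lambda^{13},\quad B=\lceil(fd/\alpha)^{1/3}\rceil,\quad q=B^3,$$
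$$T=B\Lambda^2,\quad U=B\Lambda^{14},\quad \rho=\frac{\ln B}{T},\quad \bar d=\frac{nd}{q}.$$
For large $n$ we have $q\le n$ and $B=n^{\Omega(1)}$.

There are $q$ *seats*, divided into $B$ *blocks* of $B^2$ seats. For each identity $y\in[N]$, the table specifies:

- $d$ seats that $y$ *occupies*, counted with multiplicity;
- a *jury* of $T$ *tribes*, where each tribe has $\Lambda$ *positions* and each position holds a seat;
- a partition of every block into *cells* of between $\Lambda$ and $2\Lambda$ seats.

Fix a set $S$ of seats and an identity $y$. Let $a_i$ count the positions of its $i$-th tribe that hold seats in $S$, and put $p_i=\rho^{(1-\alpha)(1-a_i/\Lambda)}$.

Call $y$ *sound* if $a_i=0$ for all but $T/\Lambda$ tribes. Call $y$ *fair* if:

1. every $a_i\le\Lambda/4$;
2. $\sum_ip_i\le\ln B+1$;
3. in every block with at most 1% of its seats in $S$, less than half of each cell of $y$ lies in $S$.

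**Lemma 6.2.** *There is a table with the following properties.*

*(a) For every set of $n$ identities, all but $2\alpha q$ seats have $(1\pm\alpha)\bar d$ occupants.*

*(b) No seat occurs more than $\Lambda$ times in one jury.*

*(c) For every $S$ with $|S|\le4\alpha q$, at most $B^2$ identities are unsound and at most $n/10$ are unfair.*

*Proof.* Choose all seats and partitions independently and uniformly.

For (a), fix $n$ identities and $\lceil\alpha q\rceil$ seats. The total occupancy of these seats is outside a factor $1\pm\alpha$ of its mean with probability at most $2e^{-\alpha^3nd/3}=2e^{-n\Lambda/3}$. Take a union bound over at most $N^n2^q$ choices.

Property (b) fails with probability at most $Nq(T\Lambda/q)^\Lambda=o(1)$.

For (c), fix $S$. A tribe meets $S$ with probability at most $4\Lambda^{-3}$. So an identity is unsound with probability at most $2^{-T/\Lambda}=2^{-B\Lambda}$. The probability that some $S$ has $B^2$ unsound identities is at most $2^q(N2^{-B\Lambda})^{B^2}=o(1)$.

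Fairness condition 1 fails with probability at most $T2^\Lambda(4\alpha)^{\Lambda/4}$. Condition 3 fails with probability at most $q5^{-\Lambda}$.

For condition 2, note that $p_i\le2^{a_i}\rho^{1-\alpha}$ and $\mathbb E\,2^{a_i}\le(1+4\alpha)^\Lambda$. Hence $\mathbb E\sum_ip_i\le\ln B+1/2$. Under condition 1, each $p_i\le\rho^{0.7}$. Since $T\rho^{1.4}=n^{-\Omega(1)}$, Hoeffding's inequality for the truncated terms bounds the failure probability by $\exp(-n^{\Omega(1)})$.

An identity is thus unfair with probability at most $N^{-3}$. Finally, $2^q(N\cdot N^{-3})^{n/10}=o(1)$. ∎

### 6.2 Subroutines

All signed messages name their step, instance and purpose. A set of signatures *covers* a seat, or a position holding that seat, if one of them is by an occupant.

**Spot check.** A verifier draws $\Lambda$ uniform entries from a list of seats or positions. The prover passes by covering at least half of them. W.h.p., a set of signatures that was fixed in advance and covers three quarters of the list passes. W.h.p., no prover passes if only a fixed quarter of the list can be covered.

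**Elect.** This procedure is run by the occupants of a set $P$ of seats. Each occupant has its own set of *relays*.

1. Each occupant sends a signed greeting for its seat to all its relays. A relay returns the greeting of smallest identity that it received for that seat. An occupant resigns if it is shown a smaller identity than its own.
2. The remaining occupants run Theorem 6.1 with seats as parties, keeping to its bound on bits sent. They sign each message with its round, source seat and destination seat, and send it to all their relays. A relay forwards messages between the smallest occupants it knows, within the same bound per source seat. A message signed by an occupant of the source seat is accepted as coming from that seat.
3. These occupants sign their output lists and send them to their relays. A relay that can cover three quarters of $P$ with one list offers that list to every occupant, by a spot check. It also shows its smallest greeting for each listed seat.
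4. An occupant accepts a list that passes. For each listed seat, it records the smallest identity shown.

A node spends $\tilde O(1)$ bits per relay. A relay spends $\tilde O(n)$ bits.

**CallUp.** Each node holds a set of at most $m$ identities. Every node sends a query on $\Lambda$ random ports, and answers a query exactly when its sender is in its set. A node that gets at least $\Lambda/2$ answers *wakes* and announces itself on all ports.

W.h.p., a correct node wakes if at least $3n/4$ correct nodes hold its identity, and does not wake if fewer than $n/4$ do. So at most $4m$ correct nodes wake, and the cost is $\tilde O(nm)$.

### 6.3 The algorithm

**Step 1: Lottery.** Each node becomes a candidate with probability $\Lambda B/n$ and announces this on all ports.

For each of its seats, a node considers the announced identities whose juries contain that seat. If there are at most $U$, it *serves* them. For each such identity $y$ and each relevant position, it tosses a coin that is 0 with probability $\rho^{1/(\Lambda\bar d)}$. If the coin is 1, it sends $y$ a signed ticket for that position.

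A candidate *wins* if it has a ticket from every tribe. It then sends one ticket per tribe to everyone. A node that served $y$ and receives these tickets from $y$ returns a signature on "$y$ won". Such signatures form a *certificate* if they cover three quarters of the jury. A node with a certificate is a *hub*, and sends the certificate to everyone.

For each block $G$, let $L_v(G)$ be the set of nodes that occupy a seat of $G$ and sent $v$ their certificates. If it has more than $U$ members, $v$ replaces it by the empty set.

**Step 2: Block elections.** Every block $G$ runs Elect, with $L_v(G)$ as the relays of $v$. For each $j\le\kappa$, an occupant takes the identity $u$ that it recorded for the $j$-th listed seat. It signs $(G,j,u)$ and sends this to its relays.

**Step 3: Challenges.** This step is run in parallel for all pairs $(G,j)$.

A hub $y$ that can cover half of $G$ with signatures on one triple $(G,j,u_y)$ announces $u_y$ to everyone. It also announces $\Lambda$ random jury positions for spot checks.

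An *answer to $z$* by $y$ is a set of signatures on $(G,j,u_y)$ that covers half of some cell of $z$ in $G$. By averaging, a hub that covers half of $G$ can answer every identity.

Repeat the following $\lceil\log_2U\rceil+1$ times.

- For each $y\in L_v(G)$, node $v$ acts with probability $1/B$. It picks a uniform $z\in L_v(G)$ that $y$ has not yet answered, if there is one. It reports $z$ to $y$, with the signatures from the certificate of $z$ at the positions that $y$ announced.
- Hub $y$ accepts a reported $z$ if $z$ occupies a seat of $G$ and the spot check passes. It sends everyone an answer to each newly accepted identity, up to a total of $U$.

Finally, if some $y\in L_v(G)$ has answered all of $L_v(G)$, then $v$ *selects* $u_y$ for one such $y$.

**Step 4: Waking the leaders.** Run CallUp on the at most $B\kappa$ identities that each node selected.

**Step 5: Global election.** Run Elect on all seats. The relays of $v$ are the nodes that it selected and that woke.

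A node that accepts no list repeats the spot check. This time it asks every woken node that was announced in Step 3 by a member of one of its sets $L_v(G)$. Relays answer one such further request from each node.

**Step 6: Assigning names.** Run CallUp on the identities recorded in Step 5. Each node takes the smallest woken occupant of a listed seat as that seat's *representative*. It sends its signed identity and input to all representatives.

The representatives, acting as one party per seat, broadcast their collections among themselves by the Dolev–Strong protocol [14]. They take the union of the validly signed entries. They send each node its rank in this union, together with the majority input bit. Each node adopts the values sent by a majority of the listed seats.

## 7 Analysis for the Algorithm

Let $S$ contain every seat that:

- is exceptional in Lemma 6.2(a);
- has a faulty occupant; or
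- occurs in the juries of more than $U/2$ faulty nodes.

These conditions account for at most $2\alpha q$, $fd\le\alpha q$ and $2fT\Lambda/U\le\alpha q$ seats, respectively. So $|S|\le4\alpha q$. The set $S$ is fixed before any coin is tossed.

### 7.1 Correctness of the election subroutine

Fix a correct relay $x$. Call a seat *working* if it is outside $S$ and all its occupants use $x$ as a relay. Its *owner* is its smallest occupant.

**Lemma 7.1.** *Suppose that 99% of the seats in $P$ are working when Elect starts. W.h.p., there is a list $K$ with the following properties.*

- *More than two thirds of its seats are working.*
- *No other list passes a correct node's spot check.*
- *Every correct occupant that uses $x$ accepts $K$ and records the owner of each working seat in $K$.*

*Proof.* In a working seat, exactly the owner remains after the greetings. Messages between owners are delivered by $x$ and cannot be forged. So the working seats are the correct parties in an execution of Theorem 6.1 with static faults.

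At least 85% of all seats therefore sign the same list $K$ and no other. Thus $x$ passes the spot checks for $K$, and no other list passes. Also $x$ shows the greeting of each owner, and a working seat has no smaller occupant. ∎

### 7.2 Correctness of the lottery and the challenges

Imagine all lottery coins tossed in advance. Let $\mathcal E$ contain all unsound identities, and all faulty nodes that would win if every position in $S$ supplied a ticket.

Call a block *good* if at most 1% of its seats lie in $S$ and at most $U/2$ members of $\mathcal E$ occupy a seat in it.

**Lemma 7.2.** *W.h.p., there are $O(\Lambda B)$ correct candidates and $O(\Lambda)$ correct winners. Some correct fair hub occupies a seat in a good block. For every identity that is neither in $\mathcal E$ nor a correct winner, signatures on its winning can cover only a fixed $1/\Lambda$ fraction of its jury.*

*Proof.* The number of candidates follows from a Chernoff bound. It is less than $U/2$, so the occupants of a seat outside $S$ serve every candidate whose jury contains it. A position outside $S$ supplies no ticket with probability $\rho^{(1\pm\alpha)/\Lambda}$.

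A sound identity has at least $T(1-1/\Lambda)$ tribes disjoint from $S$. It therefore wins with probability at most
$$(1-\rho^{1+\alpha})^{T(1-1/\Lambda)}\le 2/B,$$
whatever the positions in $S$ do. Hence $|\mathcal E|=O(B^2)$ w.h.p. The number of correct winners is $O\big((B^2+n/B)\Lambda B/n+\Lambda\big)=O(\Lambda)$.

No correct node signs for an identity that is neither in $\mathcal E$ nor a correct winner. Such an identity is sound, which proves the last assertion.

At most $400\alpha B+2d|\mathcal E|/U\le B/100$ blocks are not good. By Lemma 6.2(a), at least $0.98nd$ of the $nd$ occupancies lie in good blocks. So at least $0.98n$ nodes occupy a seat in a good block. At least $n/2$ of them are correct and fair.

A fair candidate wins with probability at least $\prod_i(1-p_i)\ge1/(3B)$, using only positions outside $S$. These positions make up at least three quarters of its jury, so it then obtains a certificate.

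The coins of correct candidates and of their lotteries are independent of $\mathcal E$. So the expected number of suitable hubs is at least $\Lambda/6$, and w.h.p. there is one. ∎

Fix such a hub $x$ and its good block $G$. For every correct $v$, the set $L_v(G)$ contains $x$ and is not discarded. All these sets lie within one set of at most $U$ identities.

Lemma 7.1 applies to $G$. So for some $j$, all correct occupants of $G$ sign $(G,j,u^*)$, where $u^*$ is a correct node, and sign no other triple for $(G,j)$.

**Lemma 7.3.** *W.h.p., all but $\tilde O(B^2)$ correct nodes select $u^*$ for $(G,j)$.*

*Proof.* Hub $x$ announces $u^*$ and can answer every identity. By Lemma 7.2, it accepts at most $U$ identities. It accepts every report from a correct node, since certificates were fixed before it chose its positions.

Consider one iteration. Let $A_v$ be the set of members of $L_v(G)$ that $x$ has not answered. Give each identity $z$ the weight
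$$\sum_{v:\,z\in A_v}\frac1{|A_v|},$$
where the sum is over correct $v$. An identity of weight at least $B\Lambda$ is reported with probability at least $1-e^{-\Lambda}$. So w.h.p. the identities that remain unanswered have total weight at most $UB\Lambda$.

Consequently, at most $2UB\Lambda$ nodes keep more than half of $A_v$ in this iteration. After all iterations, $A_v$ is empty at all but $\tilde O(B^2)$ correct nodes.

Such a node selects $u_y$ for some $y$ that has answered all of $L_v(G)$. In particular, $y$ has answered $x$. Since $x$ is fair, less than half of each of its cells lies in $S$. So the answer includes a correct occupant's signature, and $u_y=u^*$. ∎

### 7.3 Proof of main theorem

*Proof of Theorem 1.2.* Call the exceptional nodes of Lemma 7.3 *late*.

*Correctness.* Node $u^*$ wakes in Step 4. In Step 5 it is a correct relay of every correct node that is not late. Late nodes occupy $\tilde O(B^2)=o(q)$ seats, so Lemma 7.1 applies and gives a list $K$.

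Only late nodes can fail to accept $K$ at the first attempt. They then ask $u^*$, because $x$ announced it. So every correct node accepts $K$.

In Step 6, the owner of each working seat of $K$ wakes. No other occupant of that seat wakes, since only late nodes can have recorded it. All correct nodes thus have the same correct representative for more than two thirds of $K$.

These representatives obtain the same union. It contains every correct identity, and it contains at most $n$ identities because signatures cannot be forged. The ranks therefore form a strong order-preserving renaming. The majority input bit solves agreement.

*Cost.* We bound each kind of work separately.

- The $O(\Lambda B)$ candidates spend $\tilde O(n)$ bits each on announcements.
- The $O(\Lambda)$ winners spend $\tilde O(nB)$ bits each on tickets, certificates, relaying and answers.
- Each node spends $\tilde O(B)$ bits as a juror and as a participant in Elect.
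- In Step 3, a node has at most $B\kappa U$ opportunities to report per iteration, each taken with probability $1/B$. This costs $\tilde O(B)$ bits w.h.p.
- The calls to CallUp cost $\tilde O(nB)$. The $O(B\kappa)$ correct relays of Step 5 spend $\tilde O(n)$ bits each.
- The $\tilde O(B^2)$ late nodes make $\tilde O(B^2)$ extra requests each. This costs $\tilde O(B^4)\le\tilde O(nB)$.
- The $O(\kappa)$ correct representatives spend $\tilde O(n)$ bits each.

The total is $\tilde O(nB)=\tilde O(nf^{1/3})$ w.h.p. The cost is always polynomial, so the same bound holds in expectation.

*Fan-out and time.* W.h.p., only $\tilde O(B)=o(n)$ correct nodes become candidates or wake. Every other node opens at most $2\Lambda$ ports.

Each step takes polylogarithmically many rounds, and a correct node sends $\tilde O(n)$ bits per link and round. Splitting the messages gives the bound for $O(\log n)$-bit messages. ∎

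Corollary 1.3 follows from Theorems 1.1(b) and 1.2.
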